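# Markov Decision Processes with Exogenous Variables and Few Persistent Endogenous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The endogenous algorithms of Bray (2019a) converge quickly, in the limit, when the endogenous variable mixes quickly. This paper gives an algorithm, excursion iteration, that requires neither variable to mix. For a fixed number of endogenous states, each bit of accuracy costs a number of Bellman steps and linear solves that is polylogarithmic in the horizon $1/(1-\beta)$. These steps take place in auxiliary problems that are a constant factor larger than the original. The bound is nonasymptotic and holds for every finite exogenous chain. If the action set is also finite, the expected number of arithmetic operations is nearly linear in the size of the problem. The result extends, at polynomial cost, to large endogenous spaces that regularly reset to a fixed number of distributions. The exponents grow with the number of endogenous states or reset distributions.

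**Keywords:** Markov decision process • dynamic programming • exogenous variables • endogenous value iteration • nearly linear time

## 1. Introduction

Picture two agents who face the same exogenous shocks but take different actions today. Their fortunes differ only until their endogenous states coincide again, because from then on either can copy the other. If that reunion comes soon, a short look ahead is enough to rank the two actions. Bray (2019a) built endogenous value iteration and endogenous policy iteration on the same kind of forgetting, and he showed that their asymptotic speed is governed by the mixing of the endogenous variable.

But the reunion may come late or never. A firm that leaves a market may stay out for decades, and an exercised option stays exercised. The endogenous algorithms can then need on the order of $1/(1-\beta)$ iterations. Section 6 shows that they can be this slow even when the *optimal* policy mixes in one period, because the policies met along the way do not reveal the distant payoffs.

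Excursion iteration uses a different fact about the two agents: until they meet, one of them occupies a state that the other cannot occupy. Treat the first agent as part of the exogenous environment. The second agent then faces a problem with one fewer endogenous state. I show that polylogarithmically many such smaller problems suffice to solve the original. Repeating the reduction solves any process with $Y$ endogenous states in $\log^{O(Y)}(4/(1-\beta))$ steps per bit of accuracy, however large or persistent the exogenous chain may be.

## 2. Markov Decision Process

The model is that of Bray (2019a). The exogenous variable $x$ takes $X$ values, the endogenous variable $y$ takes $Y$ values, and the action $a$ lies in a compact set. The state moves according to
$$f(x',y'\mid a,x,y)=f_x(x'\mid x)\,f_y(y'\mid a,x,y).$$
The agent maximizes the expected sum of utilities $u(a,x,y)$, discounted by $\beta\in(0,1)$. Both $u$ and $f_y$ are continuous in $a$. Optimal actions need not be unique. Write $F_x$ for the exogenous transition matrix.

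Two numbers describe how much the endogenous variable remembers. Say that it has *$n$ persistent classes*, where $1\le n\le Y$, if
$$f_y(y'\mid a,x,y)\ \ge\ \delta(x)\sum_{i=1}^n\alpha_i(a,x,y)\,\omega_i(y'\mid x). \tag{1}$$
Here $\delta(x)\in[0,1]$, each $\omega_i(\cdot\mid x)$ is a probability distribution, and $\alpha(a,x,y)$ is a probability vector that is continuous in $a$. Thus, with probability $\delta(x)$, the endogenous variable is redrawn from one of $n$ distributions, and the agent may influence which one. The *reset time* is
$$\tau=\big\|\big(I-\beta\,\mathrm{diag}(1-\delta)F_x\big)^{-1}\iota\big\|,$$
where $\iota$ is a vector of ones and $\|\cdot\|$ is the maximum norm. When $\delta$ is a positive constant, $\tau\le1/\delta$. The algorithm takes $\delta$, $\alpha$, and $\omega$ as inputs.

Every process satisfies (1) with $n=Y$ and $\tau=1$: take $\delta=1$ and let the $\omega_i$ be point masses. At the other extreme, $n=1$ and $\delta>0$ make every endogenous transition matrix scrambling, as in Corollary 3 of Bray (2019a). For a case in between, let $y$ consist of a market status and a stock level that is reset with probability $\delta$ each period. Then $n$ is the number of statuses, whatever the number of stock levels.

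## 3. Variable Glossary

The recursion passes through auxiliary problems in which the agent can exit early. Items 5–9 describe them.

1. $H=2/(1-\beta)$ is the horizon, and $L=\lceil\log_2(128H^2)\rceil$.
2. $\bar u=\max_{x,y}|\max_a u(a,x,y)|$ is the utility scale.
3. $T$ is the least positive integer with $2^{-T}H\bar u\le\epsilon(1-\beta)/(2\beta)$.
4. $F(p)$ is the state transition matrix under policy $p$, and $p^*$ is an optimal policy. The matrix $\Lambda$ subtracts from a value function its mean over $y$ at each $x$. The function $\phi$ is the spectral radius.
5. A *program* has a finite set of exogenous states and a nonnegative matrix $Q$ on that set, with row sums at most $1-1/H$. Each exogenous state $x$ carries a nonempty *fiber* $\mathcal Z_x$ of at most $Y$ states. If a construction empties a fiber, its exogenous state is deleted.
6. Each state $z\in\mathcal Z_x$ of a program has a compact action set, utilities $u_a(z)$, and discounted transition weights $P_a(z,z')\ge0$. These are continuous in $a$ and satisfy
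$$\sum_{z'\in\mathcal Z_{x'}}P_a(z,z')\le Q(x,x'). \tag{2}$$
7. A program is *closed* if (2) always holds with equality.
8. A program has *width $n$* if its exogenous states are labeled narrow or wide, every narrow fiber has at most $n$ states, and the submatrix $Q_{\rm w}$ on the wide states satisfies $\sum_{t\ge0}Q_{\rm w}^t\iota\le\tau\iota$.
9. $d_a=\iota-P_a\iota$ is the exit probability. It is at least $1/H$.
10. $\nu V=\max_a(u_a+P_aV)$ is the Bellman operator, and $V^*$ is its fixed point.
11. $V$ is a *subsolution* if $V\le\nu V$ and a *supersolution* if $V\ge\nu V$.
12. A *valuation* computes $(I-G)^{-1}g$ to within $2^{-O(L)}\|g\|$, where $G\ge0$ has row sums at most $1-1/H$. This is the kind of linear system that policy iteration solves.
13. A *step* is a valuation or one application of a Bellman operator.¹
14. A *call* computes, to within $2^{-O(L)}$, the value of a program with $\|\nu0\|\le2^{O(L)}$.
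15. $O(\cdot)$ hides only absolute constants. Inequalities between functions hold pointwise, and those that involve $a$ hold for every available action.

## 4. Existing Algorithms

Relative value iteration and relative policy iteration discard the constant part of the value function (Morton 1971, Morton and Wecker 1977, Bray 2019b). The endogenous algorithms discard everything that depends on $x$ alone. The main result of Bray (2019a, Proposition 4) is that the error of endogenous value iteration eventually decays at every geometric rate above $\beta\phi(\Lambda F(p^*))$. The valuation step of endogenous policy iteration obeys the corresponding bound. This rate is never worse than that of the relative algorithms. But it equals $\beta$ when $Y\ge2$ and the policy leaves $y$ unchanged, and the result does not say when the rate takes hold.

Later work falls into four groups.

1. Deflation methods remove slow eigenvectors. Lee et al. (2025) remove several when valuing a fixed policy, and they remove the constant vector when optimizing. Lee (2026) bounds the resulting rate for optimization by a joint spectral radius. Removing constants leaves the sequence of greedy policies unchanged.
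2. The strongly polynomial bounds for policy iteration (Ye 2011, Scherrer 2016) grow at least linearly in both the horizon and the number of state–action pairs.
3. Interior point methods depend logarithmically on the horizon but superlinearly on the number of states $Z=XY$. Up to logarithms, they take $\sqrt Z$ linear solves (Lee and Sidford 2014), or $Z^2A+Z^{2.5}$ operations with $A$ actions (van den Brand et al. 2021). Graur et al. (2026) review these and the other leading running times.
4. Statistical work on exogenous variables bounds regret or sample size, with polynomial dependence on the horizon (Maran et al. 2026, Pla et al. 2026). For optimal stopping, Goldberg and Chen (2018) obtain a number of nested expectations that is independent of the horizon, but their error decays only in inverse proportion to that number.

To my knowledge, the literature has no nearly linear bound with polylogarithmic dependence on both horizon and accuracy for an arbitrary exogenous chain, even when $Y=2$.

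The algorithm below borrows several standard devices. It splits off the reset in (1) as in Nummelin (1978). It recenters utilities at the current value estimate (Ng et al. 1999) and shrinks the error in stages (Sidford et al. 2018). Its simultaneous multiplicative price increases resemble those in parallel algorithms for covering problems (Luby and Nisan 1993).

## 5. Excursion Algorithm

Fix a program of width $n\ge1$, a policy $p$, and survival probabilities $q(z)\in[0,1]$. A *guide* moves according to $G=\mathrm{diag}(q)P_p$. A *pair* $(\hat z,z)$ lists the states of the guide and the agent, which lie in the same fiber $\mathcal Z_x$. The two share their exogenous shock and otherwise move independently:
$$\widetilde P_a\big((\hat z,z),(\hat z',z')\big)=\frac{G(\hat z,\hat z')P_a(z,z')}{Q(x,x')},\qquad \hat z',z'\in\mathcal Z_{x'}, \tag{3}$$
with $0/0=0$.

Give the agent a utility $r_a(\hat z,z)\le16$ that is continuous in $a$. Suppose that meeting the guide in state $z$ pays $w(z)$ and ends the problem, and that the agent may quit beforehand for nothing. The resulting value $D=D[w]$ solves
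$$D(z,z)=w(z),\qquad D(\hat z,z)=\max\Big\{0,\ \max_a\,(r_a+\widetilde P_aD)(\hat z,z)\Big\}\quad\text{for }\hat z\ne z. \tag{4}$$
Off the diagonal, this is a program of width $n-1$ whose exogenous state is the guide's state (Lemma 2). The value of setting out from the guide on one excursion is
$$Mw(z)=\max_a\,(r_a+\widetilde P_aD[w])(z,z).$$

Now attach a price $g(\hat z)$ to each period of the guide's life, and put $w=(I-G)^{-1}g$. An agent on an excursion forgoes the prices that accrue in its absence. The following *auction* raises prices until no excursion is worthwhile.

1. Set $g_0=\iota/(8H)$, and let $S_{-1}$ contain all states. Write $w_j=(I-G)^{-1}g_j$.
2. For $j=0,\dots,L-1$, estimate $Mw_j-w_j$ to within $1/(32H)$. Let $S_j$ contain the states of $S_{j-1}$ whose estimate exceeds $-1/(32H)$. Obtain $g_{j+1}$ by doubling $g_j$ on $S_j$.
3. Define $\overline w=w_L$ and $\underline w=\max_{0\le j<L}(w_{j+1}-w_j)/2$.

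**Proposition 1.** *The auction uses $O(L)$ steps and $O(L)$ calls of width $n-1$. The vectors $\overline w$ and $\underline w$ are nonnegative and satisfy*

1. $M\overline w\le\overline w$,
2. $\underline w\le\max\{G\underline w,M\underline w\}$, *and*
3. $\overline w\le2L\,\underline w+1/8$.

*These vectors, and the functions $D[\overline w]$ and $D[\underline w]$, can be evaluated to accuracy $2^{-O(L)}$ within the same budget.*

In a closed program, the guide lives as long as the agent. The vector $\overline w$ then bounds everything that can be gained by leaving the guide, and $\underline w$ is a gain that can be achieved. So one auction removes a share of order $1/L$ of the error.

**Proposition 2.** *Consider a closed program of width $n\ge1$. Given a subsolution and a bound $R$ on its error, $O(L)$ steps and $O(L)$ calls of width $n-1$ produce a subsolution with error at most $(1-1/(4L))R$.*

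This does not yet give a recursion, because program (4) is not closed. In a program with exits, the agent may outlive one guide after another. The remedy is to choose the guide by solving a closed program that penalizes exit, and then to approach the value function from above.

**Proposition 3.** *Consider any program of width $n\ge1$. Given a supersolution and a bound $R$ on its error, one call to a closed program of width $n$, together with $O(L)$ steps and $O(L)$ calls of width $n-1$, produces a supersolution with error at most $(1-1/(1920L))R$.*

*Excursion iteration* solves closed programs by repeating Proposition 2, other programs by repeating Proposition 3, and programs of width zero by value iteration. The following is the main result.

**Proposition 4.** *There is an absolute constant $K$ with the following property. Suppose that the endogenous variable has $n$ persistent classes and reset time $\tau$. For every integer $t\ge1$, excursion iteration returns $V$ with*
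$$\|V-V^*\|\le2^{-t}H\bar u$$
*after at most $t\,\tau\,(KL)^{5n}$ steps, each on at most $2XY^{n+1}$ states. When $t=T$, every policy that is greedy for $V$ is $\epsilon$ optimal.*

**Corollary 1.** *For every process in Section 2, with no assumption on the mixing of either variable, excursion iteration finds an $\epsilon$-optimal policy in at most $T(KL)^{5Y}$ steps, each on at most $2XY^{Y+1}$ states.*

For fixed $Y$, the guaranteed rate per step is therefore $1-1/\mathrm{polylog}(H)$, uniformly over all exogenous chains. The rate $\beta\phi(\Lambda F(p^*))$ can be as poor as $1-2/H$. A valuation costs more than a Bellman step, but the gain survives when every operation is counted.

**Corollary 2.** *Suppose also that there are $A<\infty$ actions and that $F_x$ has $m$ nonzero entries. Under the assumption of Proposition 4, a randomized implementation finds an $\epsilon$-optimal policy in an expected*
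$$mA\,\tau\,T\,(YL)^{O(n)}\log^{O(1)}(2m)$$
*exact arithmetic operations. In particular, for fixed $Y$, every such process can be solved in an expected $mAT\log^{O(1)}(mH)$ operations, where the exponent and the leading constant depend on $Y$.*

## 6. Illustration

Consider a market entry problem with a deadline. The firm chooses whether to be active ($a=1$) or not ($a=0$), and $y$ records its previous choice. Let $\beta\ge11/12$ and $\bar x=\lfloor1/(6(1-\beta))\rfloor$. The exogenous variable counts down from $\bar x$ to zero and then stays there. Utility is
$$u(a,x,y)=\underbrace{y\,\mathbb 1(x=1)}_{\text{prize}}-\underbrace{a(1-\beta)}_{\text{fixed cost}}-\underbrace{a(1-y)c(x)}_{\text{entry cost}},\qquad c(x)=1-3(1-\beta)x.$$
Entry becomes more expensive as the prize approaches.

**Proposition 5.** *In this problem, $\Lambda F(p^*)=0$. Nevertheless, endogenous value iteration started from zero and endogenous policy iteration started from the myopic policy each need at least $\bar x-1$ iterations to reach a $1/2$-optimal policy.*

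The asymptotic rate of endogenous value iteration is zero here, the best possible. Yet both endogenous algorithms need on the order of $H$ iterations, because news of the prize travels back one period per iteration. Corollary 1 guarantees $O(\log^{11}H)$ steps. Backward induction would also solve this particular example, but the guarantee persists if the countdown is replaced by any other Markov chain on these states.

## 7. Conclusion

Mixing of the endogenous variable is sufficient for fast computation, but it is not necessary. It is enough that the variable have few persistent classes. A guide occupies one class, and an auction values the agent's excursions through the others.

The improvement has limits. The bounds are exponential in $n$, so they offer nothing when many classes persist. The constants are large, and I have not tested the algorithm numerically. Endogenous value iteration should remain preferable when $y$ mixes quickly, and dividing time equally between the two algorithms costs at most twice as much as the faster one. Whether nearly linear time is possible with polynomial dependence on $Y$, for every exogenous chain, is left open.

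## Proofs

**Lemma 1.** *Every program has the following properties.*

1. *The operator $\nu$ is a monotone contraction with modulus $1-1/H$. As for any monotone contraction, subsolutions lie below the fixed point and supersolutions lie above it.*
2. *The vector $-H\|\nu0\|\iota$ is a subsolution, and $H\|\nu0\|\iota$ is a supersolution.*
3. *For $R>0$, replacing $u_a$ by $(u_a+P_aV-V)/R$ changes the value to $(V^*-V)/R$. A vector $W$ is a subsolution or supersolution of the new program exactly when $V+RW$ is one of the old program.*
4. *If $\widehat V$ is within $\xi$ of a subsolution $V$, then $\widehat V-2H\xi\iota$ is a subsolution within $3H\xi$ of $V$. The same holds for supersolutions, with the sign of the shift reversed.*
5. *Changing all utilities by at most $\xi$ changes $V^*$ by at most $H\xi$.*

**Proof.** Point 3 is a substitution. The others follow from $P_a\ge0$ and $P_a\iota\le(1-1/H)\iota$. For Point 4, note that $\widehat V\le\nu\widehat V+2\xi$ and $\nu(\widehat V-2H\xi\iota)\ge\nu\widehat V-2(H-1)\xi$. □

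**Lemma 2.**

1. *Summing (3) over $z'$ gives at most $G(\hat z,\hat z')$. Summing it over $\hat z'$ gives at most $P_a(z,z')$, with equality if the program is closed and $q=\iota$.*
2. *Off the diagonal, $D[w]$ is the value of a program of width $n-1$ with $\|\nu0\|\le16+\|w\|$.*
3. *The map $w\mapsto D[w]$ is monotone and nonexpansive, and $M$ is a monotone contraction.*

**Proof.** Point 1 follows from (2).

For Point 2, take $\hat z$ as the exogenous state, $G$ as the exogenous matrix, and the pairs $(\hat z,z)$ with $z\ne\hat z$ as the fiber. Add the payments from transitions onto the diagonal to the utility, and add a quitting action with zero utility and zero transition weights. Point 1 gives (2). Label $\hat z\in\mathcal Z_x$ as $x$ is labeled. Each fiber has lost one state, and induction on $t$ gives $(G_{\rm w}^t\iota)(\hat z)\le(Q_{\rm w}^t\iota)(x)$. So the width is $n-1$. The quitting action makes $\nu0\ge0$, and $r_a\le16$ gives the upper bound.

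For Point 3, suppose that $w'\le w+\xi$ with $\xi\ge0$. Then $D[w]+\xi$ is a supersolution of the program defining $D[w']$. Hence $D[w']\le D[w]+\xi$ and $Mw'\le Mw+(1-1/H)\xi$. □

**Lemma 3.** *Let $g\le g'$, $w=(I-G)^{-1}g$, and $w'=(I-G)^{-1}g'$. Then*
$$Mw'-w'\le Mw-w-(g'-g).$$

**Proof.** Put $e=w'-w$. Then $e\ge0$ and $Ge=e-(g'-g)\le e$. Regard $e$ as a function of the guide's coordinate. Lemma 2.1 gives $\widetilde P_ae\le Ge$ for every action. Therefore $D[w]+e$, which equals $w'$ on the diagonal, is a supersolution of the program defining $D[w']$. It follows that $D[w']\le D[w]+e$ and $Mw'\le Mw+Ge$. □

**Proof of Proposition 1.** There are five parts.

1. The tolerance in the auction implies that $Mw_j-w_j\le0$ on $S_{j-1}\setminus S_j$ and that $Mw_j-w_j>-1/(16H)$ on $S_j$.

2. Prices only rise, so Point 1 and Lemma 3 give $M\overline w\le\overline w$ outside $S_{L-1}$. On $S_{L-1}$, we have $g_L=2^L/(8H)\ge16H$. Since $r_a\le16$, we also have $M0\le16H$. Lemma 3, applied to prices $0$ and $g_L$, gives $M\overline w-\overline w\le M0-g_L\le0$ there. This proves the first inequality.

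3. Put $v_j=(w_{j+1}-w_j)/2$. This is the value of the price vector that equals $g_j/2$ on $S_j$ and zero elsewhere. Thus $v_j\ge0$, and $v_j=Gv_j$ outside $S_j$. On $S_j$, Lemma 3 and Point 1 give
$$Mv_j-v_j\ge Mw_j-w_j+g_j/2\ge0.$$
So $v_j\le\max\{Gv_j,Mv_j\}$. Because $G$ and $M$ are monotone, $\underline w=\max_jv_j$ satisfies the same inequality.

4. Since $w_0\le H/(8H)$, we have $\overline w=w_0+2\sum_{j<L}v_j\le1/8+2L\underline w$.

5. All prices are at most $32H$, so all the $w_j$ are at most $32H^2$. Each round thus needs one valuation, one call, and one Bellman step. By Lemmas 1.5 and 2.3, an error of $\xi$ in $w$ or in $r$ changes $D[w]$ and $Mw$ by at most $H\xi$. Hence accuracy $2^{-O(L)}$ in the valuations, the calls, and $r$ suffices for the auction's estimates and for evaluating its outputs. □

**Proof of Proposition 2.** There are four parts.

1. By Lemma 1.3, we may assume that the given subsolution is zero and that $R=1$. Then $\nu0\ge0$ and $0\le V^*\le1$. Choose $p$ with $u_p=\nu0\ge0$. Run the auction with $q=\iota$ and $r_a(\hat z,z)=u_a(z)$. This is permitted because $u_a\le V^*-P_aV^*\le1$. By Lemma 2.1, the agent's marginal under $\widetilde P_a$ is exactly $P_a$.

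2. Equation (4) and Proposition 1.1 give $D[\overline w]\ge u_a+\widetilde P_aD[\overline w]$ at every pair. So $z\mapsto\min_{\hat z}D[\overline w](\hat z,z)$ is a supersolution. Taking $\hat z=z$ shows that $V^*\le\overline w$.

3. Define $V(z)=\max_{\hat z}D[\underline w](\hat z,z)$, so that $V\ge\underline w\ge0$. At a maximizing pair, (4) and Proposition 1.2 show that $V(z)$ is at most one of
$$0,\qquad (P_p\underline w)(z),\qquad \max_a\,(u_a+\widetilde P_aD[\underline w])(\hat z,z).$$
The first two are at most $(u_p+P_pV)(z)$, and the third is at most $\nu V(z)$. So $V$ is a subsolution.

4. Points 2 and 3 and Proposition 1.3 give
$$V^*-V\le V^*-\frac{V^*-1/8}{2L}\le1-\frac7{16L}.$$
Evaluate $V$ to within $1/(16HL)$ and apply Lemma 1.4. The result is a subsolution with error at most $1-1/(4L)$. □

The next lemma constructs the guide for Proposition 3. It is stated in terms of costs. Put $\lambda=1/(240L)$.

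**Lemma 4.** *Consider a program of width $n$ in which $s_a=-u_a\ge0$ and $C=-V^*\le1$. One call to a closed program of width $n$ and one further step produce a policy $p$, a function $k(x)\ge0$, and a function $h(z)\in[0,1]$ that vanishes somewhere in every fiber, such that*
$$h+k\le s_a/\lambda+4d_a+P_ah\quad\text{everywhere}, \tag{5}$$
$$h+k\ge s_p/\lambda+d_p+P_ph\quad\text{wherever }h<1. \tag{6}$$

**Proof.** There are four parts.

1. Obtain $\overline P_a$ from $P_a$ by placing the shortfall in (2) on the first state of each fiber. The total weight added is at most $d_a$. Consider the closed cost-minimization program with Bellman equation
$$\Phi^*(z)=\min_{\tilde z\in\mathcal Z_x}\Big\{\mathbb 1(\tilde z\ne z)+\min_a\,(s_a/\lambda+2d_a+\overline P_a\Phi^*)(\tilde z)\Big\},\qquad z\in\mathcal Z_x.$$
Its actions are the combinations $(\tilde z,a)$, and its width is $n$. Since $0\le\min_as_a\le C\le1$, its minimal one-period cost lies in $[0,1/\lambda+2]$. One call therefore gives $\widehat\Phi$ within $1/(2H)$ of $\Phi^*$.

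2. Put $J=\min_a(s_a/\lambda+2d_a+\overline P_a\widehat\Phi)$, and let $p$ attain the minimum. Define
$$J_0(x)=\min_{z\in\mathcal Z_x}J(z),\qquad \Phi=\min\{J,1+J_0\},\qquad h=\Phi-J_0,\qquad k=J_0-QJ_0.$$
Then $h\in[0,1]$, and $h$ vanishes somewhere in every fiber. The function $\Phi$ is the Bellman update of $\widehat\Phi$, so $\|\Phi-\widehat\Phi\|\le1/H\le d_a$.

3. Closedness gives $\overline P_a\Phi=QJ_0+\overline P_ah$. Also, $P_ah\le\overline P_ah\le P_ah+d_a$. With Point 2, this yields
$$QJ_0+P_ah-d_a\le\overline P_a\widehat\Phi\le QJ_0+P_ah+2d_a.$$

4. The upper bound in Point 3 and $\Phi\le J$ give (5). Where $h<1$, we have $\Phi=J$, so the lower bound gives (6). Evaluating (6) at a zero of $h$ shows that $k\ge0$. □

**Proof of Proposition 3.** There are nine parts.

1. By Lemma 1.3, we may assume that the given supersolution is zero and that $R=1$. Then $s_a=-u_a\ge0$, and $C=-V^*$ lies in $[0,1]$. Apply Lemma 4, and set
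$$\bar k=\min\{k,1\},\qquad q=(1-\bar k)\,\mathbb 1(h<1),\qquad G=\mathrm{diag}(q)P_p,\qquad \kappa=(I-G)^{-1}\bar k.$$
Since $0\le\bar k\le\iota-G\iota$, we have $0\le\kappa\le1$. Wherever $q>0$, inequality (6) applies and $\bar k=k$.

2. We have $1-h\le2\bar k+G(1-h)$. Where $q=0$, this holds because $h=1$ or $\bar k=1$. Where $q>0$, inequality (6) gives
$$1-h\le k+P_p(1-h)\le2k+G(1-h).$$
Applying $(I-G)^{-1}$ gives $1-h\le2\kappa$, and hence $h+\kappa\ge1/2$.

3. Add pairs $(\dagger,z)$, in which the guide has exited and the agent has not. Extend $\widetilde P_a$ to a kernel $\widehat P_a$ as follows. From $(\hat z,z)$, the weight on $(\dagger,z')$ is
$$P_a(z,z')-\sum_{\hat z'}\widetilde P_a\big((\hat z,z),(\hat z',z')\big).$$
From $(\dagger,z)$, the weight on $(\dagger,z')$ is $P_a(z,z')$. The agent's marginal under $\widehat P_a$ is then exactly $P_a$. Set $\kappa$, $\bar k$, and $G\kappa$ to zero at $\dagger$. Viewing $\kappa$ as a function of the guide's coordinate, we have
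$$0\le G\kappa-\widehat P_a\kappa\le d_a.$$
Indeed, the difference is zero at $(\dagger,z)$. At other pairs, (2), (3), and $0\le\kappa\le1$ place it between zero and $\sum_{x'}\big[Q(x,x')-\sum_{z'\in\mathcal Z_{x'}}P_a(z,z')\big]$.

4. On the extended pairs, define
$$\Psi(\hat z,z)=\kappa(\hat z)+h(z),\qquad r^0_a(\hat z,z)=(d_a-s_a/\lambda+h-P_ah)(z)+\bar k(\hat z).$$
Inequality (5) gives $r_a^0\le5d_a$. Since $\kappa-G\kappa=\bar k$, Point 3 gives
$$r^0_a+s_a/\lambda-d_a\ \le\ \Psi-\widehat P_a\Psi\ \le\ r^0_a+s_a/\lambda. \tag{7}$$

5. For the analysis only, define
$$B(\hat z,z)=5(1-C(z))+5\lambda\Psi(\hat z,z),\qquad b(z)=B(z,z).$$
These functions lie in $[0,6]$. From $C\le s_a+P_aC$, we get $(1-C)-P_a(1-C)\ge d_a-s_a$. With (7), this gives
$$B-\widehat P_aB\ge5(1-\lambda)d_a+5\lambda r^0_a\ge(1-5\lambda)\,5d_a+5\lambda r_a^0\ge r^0_a.$$
Moreover, $Gb\le b$. This is immediate where $q=0$. Where $q>0$, the bound $G\le P_p$ and inequality (6) give
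$$b-Gb\ge5(d_p-s_p)+5\lambda(h-P_ph+k)\ge0.$$

6. Mark one zero of $h$ in every fiber. Let $D_\dagger$ vanish at the marked states and solve
$$D_\dagger(z)=\max\Big\{0,\ \max_a\big[r^0_a(\dagger,z)+P_aD_\dagger(z)\big]\Big\}$$
elsewhere. This is a program of width $n-1$ with $0\le\nu0\le5$, so one call evaluates it. Point 5 and Lemma 1.1 give $0\le D_\dagger\le B(\dagger,\cdot)$. Run the auction with guide $G$ and utility
$$r_a(\hat z,z)=r_a^0(\hat z,z)+\sum_{z'}\widehat P_a\big((\hat z,z),(\dagger,z')\big)D_\dagger(z')\le11.$$
By Point 5 of the proof of Proposition 1, the computed approximation of $D_\dagger$ is accurate enough for this purpose.

7. Points 5 and 6 give $B\ge r_a+\widetilde P_aB$ on the original pairs. Since $B\ge0$, it follows that $D[b]\le B$ and $Mb\le b$. So $b$ is a supersolution of the monotone contraction $w\mapsto\max\{Gw,Mw\}$. By Proposition 1.2, $\underline w$ is a subsolution of it. Thus $\underline w\le b$, and Proposition 1.3 gives
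$$\overline w\le1/8+2Lb.$$

8. Let $D$ equal $D[\overline w]$ on the original pairs and $D_\dagger$ on the added ones. By (4), Proposition 1.1, and Point 6, we have $D\ge r_a^0+\widehat P_aD$, except possibly at the pairs $(\dagger,z)$ with $z$ marked. Away from those pairs, (7) gives
$$\Psi-D\le s_a/\lambda+\widehat P_a(\Psi-D).$$
At those pairs, $\Psi-D=0$. Because $s_a\ge0$, the function $\widetilde W=\lambda\max\{\Psi-D,0\}$ satisfies $\widetilde W\le s_a+\widehat P_a\widetilde W$ at every extended pair. Put $W(z)=\max_{\hat z}\widetilde W(\hat z,z)$, where the maximum includes $\dagger$. Then $0\le W\le s_a+P_aW$, so $-W$ is a supersolution of the given program.

9. If $C(z)\ge1-\lambda$, then $b(z)\le15\lambda$, and Point 7 gives $\overline w(z)\le1/8+30L\lambda=1/4$. Point 2 then gives
$$W(z)\ge\lambda\big(h(z)+\kappa(z)-\overline w(z)\big)\ge\lambda/4.$$
At every other state, $C-W\le1-\lambda$. So $-W$ has error at most $1-\lambda/4$. Evaluate it to within $\lambda/(24H)$, using one more valuation for $\kappa$, and apply Lemma 1.4. The result is a supersolution with error at most $1-\lambda/8=1-1/(1920L)$. □

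**Proof of Proposition 4.** There are six parts.

1. We first write the process as a program of width $n$. For each $x$, create a wide exogenous state with fiber $\{(x,y)\}_y$ and a narrow one with fiber $\{(x^\flat,i)\}_{i\le n}$. From $(x,y)$, action $a$ yields $u(a,x,y)$, puts weight $\sqrt\beta\,\delta(x)\alpha_i(a,x,y)$ on $(x^\flat,i)$, and puts weight
$$\beta f_x(x'\mid x)\Big[f_y(y'\mid a,x,y)-\delta(x)\sum_i\alpha_i(a,x,y)\omega_i(y'\mid x)\Big]$$
on $(x',y')$. From $(x^\flat,i)$, a single action yields zero and puts weight $\sqrt\beta f_x(x'\mid x)\omega_i(y'\mid x)$ on $(x',y')$.

2. These weights are nonnegative by (1). Their totals over each fiber depend only on the exogenous states, and they define $Q$. Its row sums are at most $\sqrt\beta\le1-1/H$, and $Q_{\rm w}=\beta\,\mathrm{diag}(1-\delta)F_x$. So the program has width $n$, and $\|\nu0\|=\bar u$. Eliminating the narrow states from its Bellman equation recovers the original Bellman equation.

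3. We now find numbers $N_i\ge1$ such that, for every integer $t\ge1$, any program of width $i$ can be solved to within $2^{-t}H\|\nu0\|$ in $tN_i$ steps. A call of width $i$ then costs $O(LN_i)$ steps. At width zero, every exogenous state is wide. Since $Q^j\iota$ decreases in $j$, we have $Q^j\iota\le\tau\iota/(j+1)$. By (2), $j$ Bellman steps multiply the error by at most $\|Q^j\iota\|$. So we may take $N_0=\lceil2\tau\rceil\le3\tau$.

4. Let $i\ge1$. Lemma 1.2 supplies a subsolution and a supersolution, each with error at most $2H\|\nu0\|$. One use of Proposition 2 costs $O(L^2N_{i-1})$ steps, and $O(L)$ uses halve the error bound. A call to a closed program of width $i$ requires $O(L)$ halvings, so it costs $O(L^4N_{i-1})$ steps. One use of Proposition 3 therefore costs $O(L^4N_{i-1})$ steps, and $O(L)$ uses halve the error bound. Hence $N_i=O(L^5N_{i-1})$, and $N_n\le\tau(KL)^{5n}$. The constants do not depend on $i$ or $t$, because each use of either proposition rescales its error bound to one.

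5. The program in Point 1 has at most $2XY$ states. Each reduction of the width multiplies the number of states by at most $Y$, and the closed program of Lemma 4 adds none. So no step involves more than $2XY^{n+1}$ states.

6. A greedy policy for $V$ loses at most $2\beta\|V-V^*\|$ in each period relative to an optimal action. Its total loss is at most $2\beta\|V-V^*\|/(1-\beta)$, which is at most $\epsilon$ when $t=T$. □

**Proof of Corollary 1.** Apply Proposition 4 with $n=Y$ and $\tau=1$. □

**Proof of Corollary 2.** There are three parts.

1. The first exogenous matrix has at most $3m$ nonzero entries. Each reduction of the width multiplies this number by at most $Y^2$. It multiplies the number of actions by at most $Y+1$, counting the choice of $\tilde z$ in Lemma 4 and the quitting action. Every transition table therefore has $mA(2Y)^{O(n)}$ entries. Building a program, or applying its Bellman operator, takes that many operations. The number of programs built is at most a constant multiple of the step bound.

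2. For valuations, we use the M-matrix solver of Ahmadinejad et al. (2019), which rests on the directed Laplacian solver of Cohen et al. (2018). Let $G$ be a nonnegative $N\times N$ matrix with $m'$ nonzero entries and spectral radius below one. With high probability, the solver finds $w$ with $\|(I-G)w-g\|_2\le\xi\|g\|_2$. Its cost is $m'+N$ times a polynomial in the logarithms of $N$, $1/\xi$, and a bound on the $\ell_1$ and $\ell_\infty$ operator norms of $(I-G)^{-1}$.

3. In our valuations, both norms are at most $NH$, and the error in $w$ is at most $H\sqrt N\xi\|g\|$. So $\xi=2^{-O(L)}/\sqrt N$ suffices. The residual can be checked, and a failed attempt repeated. Each step thus has expected cost $mA(YL)^{O(n)}\log^{O(1)}(2m)$. Multiplying by the step bound of Proposition 4 gives the first claim, and taking $n=Y$ and $\tau=1$ gives the second. □

**Proof of Proposition 5.** Write $\Delta_V(x)=V(x,1)-V(x,0)$. Given continuation value $V$, the advantage of action 1 over action 0 in state $(x,y)$ is
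$$\beta\Delta_V(\max\{x-1,0\})-(1-\beta)-(1-y)c(x). \tag{8}$$
Note that $1/2\le c(x)\le1$. There are three parts.

1. We have $V^*(0,\cdot)=0$. So action 0 is uniquely optimal when $x\le1$, and $\Delta_{V^*}(1)=1\ge c(1)$. Suppose that $x\ge2$ and $\Delta_{V^*}(x-1)\ge c(x-1)$. Since $\beta c(x-1)\ge c(x)+2(1-\beta)$, expression (8) is at least $1-\beta+y\,c(x)$. Thus action 1 is uniquely optimal for both values of $y$, and $\Delta_{V^*}(x)=c(x)$. By induction, $p^*$ does not depend on $y$, so $\Lambda F(p^*)=0$. Also, choosing action 0 in state $(\bar x,1)$ loses more than $1/2$.

2. If $\Delta_V(x-1)=0$, then (8) makes action 0 uniquely greedy at $x$ for both values of $y$. If both values of $y$ take action 0 at some $x\ge2$, then they receive the same value. By induction, the $t$th value iterate from zero has $\Delta_V(x)=0$ for $x>t$, so its greedy policy takes action 0 whenever $x\ge t+2$. The myopic policy always takes action 0, and the same induction shows that the $t$th policy iterate takes action 0 whenever $x\ge t+2$.

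3. The endogenous algorithms produce the same policies as their standard counterparts (Bray 2019a, Proposition 1 and Lemma 3). For $t\le\bar x-2$, both therefore take action 0 in state $(\bar x,1)$. Point 1 completes the proof. □

## Endnote

¹ The auxiliary programs need no new kind of optimization over actions. Each of their action sets consists of finitely many copies of the original set, plus finitely many other actions. On each copy, the transition weights are affine in $f_y(\cdot\mid a,x,y)$, and the utility is a positive multiple of $u(a,x,y)$ plus such an affine term. Every construction above preserves this form. So each maximization has the form of the one in the original Bellman equation.
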